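# Non-smooth Black-box Bilevel Optimization Needs Its Inner Loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-loop methods for black-box bilevel optimization issue all the evaluations of an iteration at once. Given enough processors, their running time therefore does not grow with the dimension. Their analysis requires a smooth inner objective, and we show that this requirement is intrinsic. We determine how many parallel rounds are needed to find a $(\delta,\varepsilon)$-Goldstein stationary point when the outer objective is Lipschitz and the inner one is strongly convex with $\alpha$-Hölder subgradients. In high dimension, and up to logarithmic factors, the answer is
$$\delta^{-1}\varepsilon^{-3}\,\big(d/\delta^{2}\big)^{\frac{1-\alpha}{1+3\alpha}},$$
where $d$ is the outer dimension. This is the single-level complexity multiplied by the cost of one inner solve from scratch. For a non-smooth inner objective it equals $d\,\delta^{-3}\varepsilon^{-3}$, and it is dimension-free only when $\alpha=1$. The lower bound holds for all randomized algorithms that make polynomially many queries per round, even with exact subgradients. A two-loop method attains it using only noisy function values.

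**Keywords:** Bilevel Optimization, Zeroth-order Optimization, Non-smooth Optimization, Parallel Complexity.

**AMS Mathematics Subject Classification:** 90C56, 90C26, 90C60, 68Q17.

## 1 Introduction

A bilevel problem asks for parameters $x\in\mathbb R^d$ such that the minimizer $z^*(x)\in\mathbb R^p$ of an inner objective performs well on an outer one. When both objectives are black boxes, every gradient has to be assembled from many function values. These values can be computed simultaneously, so the running time is governed by the number of *rounds*, that is, of batches that must wait for one another. A two-loop method solves the inner problem at each outer step, and its number of rounds is the product of the two loop lengths.

Rando and Vaiter [23] addressed this bottleneck with ZOBA, a finite-difference method that updates all variables together from delayed information. Each iteration is one round, and in their complexity bounds the dimensions affect only the size of a round. They assume smooth objectives, and name the non-smooth case as their first open direction. That case includes hinge losses, sparsity and total-variation penalties, and their own adversarial-attack experiment.

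For single-level problems, non-smoothness is no obstacle to parallelism. A $(\delta,\varepsilon)$-stationary point can be found from function values in $\mathcal O(\delta^{-1}\varepsilon^{-3})$ rounds in any dimension [9, 19]. One might hope for the same in bilevel optimization. The inner solution moves little from one step to the next, and spare processors could solve future inner problems in advance.

We prove that this hope fails. For a non-smooth strongly convex inner objective, the optimal number of rounds in high dimension is $\tilde\Theta(d\,\delta^{-3}\varepsilon^{-3})$. In effect, each of $\delta^{-1}\varepsilon^{-3}$ outer steps needs a new inner solve to accuracy $\delta/\sqrt d$, and these solves can be neither shared nor overlapped. The same product formula holds for every Hölder exponent between the non-smooth and smooth cases. The lower bound is the main contribution. It already applies when $z^*$ is the proximal map of a fixed convex function. It also shows that no randomized first-order method has dimension-free complexity on these problems.

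Section 2 describes the model, the algorithm and earlier work. Section 3 states and discusses the results, and Section 4 lists open questions. All proofs are in Appendices A and B.

## 2 Problem Setting & Algorithm

We consider
$$\min_{x\in\mathbb R^d}\ \Psi(x):=F(z^*(x),x),\qquad z^*(x):=\arg\min_{z\in\mathbb R^p}G(z,x),$$
where $F=\mathbb E_\zeta f(\cdot,\cdot,\zeta)$ and $G=\mathbb E_\xi\, g(\cdot,\cdot,\xi)$. The value function $\Psi$ will be Lipschitz but possibly non-differentiable. Let $\partial_\delta\Psi(x)$ be the convex hull of its Clarke subgradients at points within distance $\delta$ of $x$, and put
$$\mathcal G_\delta(x):=\operatorname{dist}\big(0,\partial_\delta\Psi(x)\big).$$
Following [25], $x$ is *$(\delta,\varepsilon)$-stationary* if $\mathcal G_\delta(x)\le\varepsilon$. Here $\varepsilon$ bounds a norm, whereas in [23] it bounds a squared norm.

**Rounds and width.** In each round, an algorithm of *width* $Q$ chooses at most $Q$ points $(z,x)$, using its own randomness and the answers of earlier rounds. The *stochastic zeroth-order oracle* returns values of $f$ and $g$, and allows a sample to be used at several points. The *local oracle* returns everything determined by $F$ and $G$ on an arbitrarily small neighborhood of the query, including exact values, subdifferentials and higher derivatives. Our upper bound uses the first oracle, and our lower bound allows the second.

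**Inner solves.** The regularity of $G$ is described by an exponent $\alpha\in[0,1]$ and a constant $H\ge1$ (Assumption 3.3). Define
$$\mathcal K(\nu):=\big(H\nu^{\alpha-1}\big)^{\frac{2}{1+3\alpha}}.$$
Lemma A.1 provides a routine $\mathrm{Solve}(x,\nu)$ that takes $\tilde{\mathcal O}(\mathcal K(\nu))$ rounds and returns $\hat z$ with $\mathbb E\|\hat z-z^*(x)\|^2\le\nu^2$.

**Hypergradient surrogate.** Given $x$, draw independent uniform unit vectors $u_1,\dots,u_d$ and samples $\zeta_1,\dots,\zeta_d$. Let $x_i^\pm=x\pm\frac\delta2u_i$. For a level $l\ge0$, set $\nu_l=2^{-l}\delta/\sqrt d$, obtain $z_{i,l}^\pm=\mathrm{Solve}(x_i^\pm,\nu_l)$ from independent runs, and define
$$D^l:=\frac1\delta\sum_{i=1}^d\Big(f(z_{i,l}^+,x_i^+,\zeta_i)-f(z_{i,l}^-,x_i^-,\zeta_i)\Big)u_i .$$
Accurate levels are expensive, so we use them rarely. Draw $J\in\{0,\dots,m\}$ independently, with $\mathbb P(J=l)=4^{-l}$ for $1\le l\le m$, and set
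$$D(x):=D^0+\mathbf 1_{\{J\ge1\}}\,4^J\big(D^J-D^{J-1}\big).\tag{1}$$
Only the levels appearing in (1) are computed, and their inner solves run in parallel.

> **Algorithm 1: Two-loop method with randomized inner accuracy**
>
> 1. Set $m=\lceil\log_2(108/\varepsilon)\rceil$, $S=\sqrt{200m}$, $n=\lceil(36S/\varepsilon)^2\rceil$, $T=\lceil72/(\delta\varepsilon)\rceil$, $r=\delta/(2n)$ and $x=0$.
> 2. For $k=1,\dots,T$, record $x_k=x$, set $v=0$, and repeat $n$ times:
>    - draw $\theta$ uniformly from $[0,1]$ and compute $D=D(x+\theta v)$;
>    - replace $x$ by $x+v$;
>    - replace $v$ by the projection of $v-\frac{r}{S\sqrt n}D$ onto the ball of radius $r$.
> 3. Return $\hat x=x_k$ for a uniformly random $k$.

### 2.1 Related Works

**Black-box bilevel methods.** The methods of [1, 23] need a smooth inner objective. Derivative-free outer steps combined with inexact inner solves are studied in [8, 11, 12, 18]. In particular, Ebner et al. [11] show that inner accuracy of order $\delta\varepsilon/\sqrt d$ suffices. Algorithm 1 is assembled from known tools. Its outer scheme is the online-to-non-convex conversion of Cutkosky et al. [9], used with function values in [19] and for bilevel problems in [18]. The estimator (1) is randomized multilevel Monte Carlo [5], applied to approximate minimizers in [3] and to bilevel problems in [15].

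**Single-level lower bounds.** Nemirovski [22] showed that a maximum of shifted random linear functions reveals one piece per round. Guzmán and Nemirovski [14] and Diakonikolas and Guzmán [10] extended such bounds to Hölder classes by local smoothing. We use both ideas. Smooth non-convex problems are treated by Carmon et al. [6] and, in parallel, by Zhou et al. [26]. Kornowski [17] recently proved the bound $\Omega(\delta^{-1}\varepsilon^{-3})$ for Goldstein stationarity and zero-respecting algorithms. We borrow his layout of $1/(\delta\varepsilon)$ blocks of length $\varepsilon^{-2}$, but build a different function because we need a quantitative chain property. Hiding a direction behind value errors of order $1/\sqrt d$ appears in work of Singer and Vondrák [24].

**Bilevel lower bounds.** Interleaving an inner chain with an outer one gives lower bounds for smooth minimax [20] and bilevel [7, 16] problems. Those results concern condition numbers and sequential first-order methods. We know of no earlier lower bound for bilevel optimization that separates it from single-level optimization in the number of parallel rounds.

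## 3 Main Results

We normalize all problem constants except $H$.

**Assumption 3.1 (Bounded variance).** Each $g(\cdot,x,\xi)$ is locally Lipschitz, and $\mathbb E_\xi\|\nabla_zg(z,x,\xi)-\nabla_zG(z,x)\|^2\le1$ for every $x$ and almost every $z$.

**Assumption 3.2 (Outer objective).** Each $f(\cdot,\cdot,\zeta)$ is $1$-Lipschitz, and $\Psi(0)-\inf\Psi\le1$.

**Assumption 3.3 (Inner objective).** Each $G(\cdot,x)$ is $1$-strongly convex. Its subgradients $s$ at $z$ and $s'$ at $z'$ satisfy
$$\|s-s'\|\le2\|z-z'\|+H\|z-z'\|^\alpha,$$
with the convention $0^0=1$. The map $z^*$ is $1$-Lipschitz and $\|z^*(0)\|\le1$.

The case $\alpha=0$ covers a smooth function plus a convex Lipschitz one. The case $\alpha=1$ is a smooth inner problem with condition number at most $H+2$.

**Theorem 3.4 (Upper bound).** *Let Assumptions 3.1–3.3 hold, let $\delta,\varepsilon\in(0,1]$, and put $\mathcal L=\log(2Hd/(\delta\varepsilon))$. With probability at least $2/3$, Algorithm 1 returns a $(\delta,\varepsilon)$-stationary point within*
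$$\mathcal O\Big(\frac{\mathcal L^3}{\delta\varepsilon^3}\,\mathcal K\big(\delta/\sqrt d\big)\Big)\ \text{rounds and}\quad \mathcal O\Big(\frac{pd\,\mathcal L^3}{\delta\varepsilon^3}\Big(\mathcal K\big(\delta/\sqrt d\big)+\frac d{\delta^2}\Big)\Big)\ \text{evaluations}.$$
*Its width is $\mathcal O(pd^2\delta^{-2}\varepsilon^{-2})$, and $\mathcal O(pd)$ if $\alpha=0$.*

**Theorem 3.5 (Lower bound).** *There are universal constants $c,C>0$ with the following property. Let $\alpha\in[0,1]$, $H\ge2000$, $0<\varepsilon\le\delta\le c$, $p\ge7d$ and $d\ge C\delta^{-2}\varepsilon^{-18}\log(pQ)$. Consider a randomized algorithm of width $Q$ that uses the local oracle for at most*
$$\frac{c}{\delta\varepsilon^3}\,\min\Big\{\mathcal K\Big(\delta\sqrt{\log(pQ)/d}\Big),\ (p/d)^{1/3}\Big\}$$
*rounds. Then there is a noiseless problem satisfying Assumptions 3.1–3.3 on which its output fails to be $(\delta,\varepsilon)$-stationary with probability at least $9/10$. The inner objective of this problem has the form*
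$$G(z,x)=\tfrac12\|z-(x,0)\|^2+R(z),\qquad R\text{ convex}.$$

Let $\mathcal R$ be the least number of rounds in which an algorithm of width $Q$ succeeds with probability $2/3$ on every problem satisfying the assumptions.

**Corollary 3.6.** *The following hold for either oracle.*

*(I) Under the hypotheses of Theorem 3.5, let $p\ge d\,\mathcal K(\delta/\sqrt d)^3$ and $Q\ge Cpd^2\delta^{-2}\varepsilon^{-2}$. Then, up to powers of $\log(HpQ)$,*
$$\mathcal R=\tilde\Theta\Big(\frac1{\delta\varepsilon^3}\cdot H^{\frac2{1+3\alpha}}\Big(\frac d{\delta^2}\Big)^{\frac{1-\alpha}{1+3\alpha}}\Big).$$
*This is $\tilde\Theta(H^2d\,\delta^{-3}\varepsilon^{-3})$ for $\alpha=0$ and $\tilde\Theta(\sqrt H\,\delta^{-1}\varepsilon^{-3})$ for $\alpha=1$.*

*(II) Let $\alpha<1$, $H=2000$, $\delta=\varepsilon=c$ and $p=7d^4$, and let $Q$ be polynomial in $d$. Then*
$$\mathcal R=\Omega\Big((d/\log d)^{\frac{1-\alpha}{1+3\alpha}}\Big).$$
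*In particular, no randomized first-order method has dimension-free query complexity.*

**Discussion.** Any two-loop method can be rewritten as a single loop, so the meaningful question is whether the product of the loop lengths can be avoided. Corollary 3.6 shows that it cannot, by warm starts, delayed information or any other device. When $\alpha<1$, the outer dimension enters the number of rounds, and no polynomial number of processors removes it. The outer objective is allowed to be non-smooth for every $\alpha$, so the comparison with $\alpha=1$ isolates the role of the inner problem. The randomized accuracy in (1) matters for tightness: at $\alpha=0$, always solving to accuracy $\delta\varepsilon/\sqrt d$ would cost $d\,\delta^{-3}\varepsilon^{-5}$ rounds.

The lower bound starts from a single-level problem in which $N\asymp\delta^{-1}\varepsilon^{-3}$ random directions $u_1,\dots,u_N$ must be discovered in order. A relevant query made without knowing $u_j$ has a component of size about $\nu\approx\delta/\sqrt d$ along it. Three ingredients then make each discovery slow.

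1. The outer objective ignores components this small, and reads the missing number from one coordinate of $z$.
2. The inner minimizer stores exactly this number in that coordinate. However, the piece of $G$ that does so lies beneath a Nemirovski function with $K\asymp\mathcal K(\nu)$ pieces, which take $K$ rounds to discover.
3. Each direction has its own Nemirovski function, and the one for $u_{j+1}$ is invisible until $u_j$ is known.

The last ingredient prevents work in advance and yields $NK$ rounds rather than $N+K$.

The lower bound is a high-dimensional statement, and we have not optimized the exponent $18$. A restriction of the form $\varepsilon\le\delta$ is also present in the single-level bound [17]. The theorem treats $R$ as a black box, so it does not apply when the proximal map of $R$ is available.

## 4 Conclusion

We determined, up to logarithmic factors, the high-dimensional parallel complexity of black-box bilevel optimization for every Hölder exponent of the inner objective. It is the product of an outer and an inner cost, and it is free of the dimension exactly when the inner objective is smooth. Three questions remain open: the number of rounds in moderate dimension, the effect of assuming a smooth outer objective, and the optimal total number of evaluations.

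## A Auxiliary Results

**Notation.** We write $a_+=\max\{a,0\}$, and $\operatorname{clip}(a;b,c)$ for the projection of $a$ onto $[b,c]$. The symbols introduced in Sections A.2–A.4 are unrelated to the parameters of Algorithm 1.

### A.1 Auxiliary results for Algorithm 1

We use the following result of Ghadimi and Lan [13]. Let $\varphi$ be $1$-strongly convex, with
$$\varphi(z')\le\varphi(z)+\langle\nabla\varphi(z),z'-z\rangle+\tfrac L2\|z'-z\|^2+M\|z'-z\|.$$
Suppose that unbiased gradients of variance at most $\sigma^2$ are available, together with a bound $V_0$ on the initial gap. Then their multistage AC-SA method reaches expected gap $\iota$ in $\mathcal O\big(\sqrt L\max\{1,\log(V_0/\iota)\}+(M^2+\sigma^2)/\iota\big)$ iterations.

**Lemma A.1 (Inner solver).** *For $\nu\in(0,1]$, one can compute $\hat z$ with $\mathbb E\|\hat z-z^*(x)\|^2\le\nu^2$ in $\mathcal O\big(\mathcal K(\nu)\log(2H(1+\|x\|)/\nu)\big)$ rounds, each of $2p\lceil\nu^{-2}/\mathcal K(\nu)\rceil$ evaluations.*

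*Proof.* We omit $x$. Let $K=\mathcal K(\nu)\ge1$ and $a=\nu K^{-3/2}$, so that $Ha^{\alpha-1}=K^2$ and $Ha^\alpha=\nu\sqrt K$. Since $t^\alpha\le a^\alpha+a^{\alpha-1}t$, subgradients at $z$ and $z'$ differ by at most
$$3K^2\|z-z'\|+\nu\sqrt K.\tag{2}$$
Let $\bar G(z)=\mathbb E\,G(z+hV)$, where $V$ is uniform on $[-1,1]^p$ and $h=a/(10\sqrt p)$. Then $\bar G$ is $1$-strongly convex and its gradients satisfy (2). Also,
$$0\le\bar G-G\le\tfrac32K^2(a/10)^2+\nu\sqrt K\,a/10\le\nu^2/4.$$

Let $V^{i,\pm}$ be $V$ with its $i$-th entry replaced by $\pm1$. Consider the vector with entries
$$\big(g(z+hV^{i,+},\xi)-g(z+hV^{i,-},\xi)\big)/(2h),\qquad i=1,\dots,p.$$
It is unbiased for $\nabla\bar G(z)$, and its $i$-th entry is the average of $\partial_ig(z+hV,\xi)$ over $V_i$. Fix $s\in\partial G(z)$. By Jensen's inequality, Assumption 3.1 and (2), its variance is at most
$$\mathbb E\|\nabla g(z+hV,\xi)-s\|^2\le2+2(1.3\,\nu\sqrt K)^2.$$
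Averaging $\lceil\nu^{-2}/K\rceil$ copies reduces the variance to at most $6\nu^2K$.

Apply the cited result to $\bar G$, starting from $0$, with $L=3K^2$, $M=\nu\sqrt K$, $V_0=3H(1+\|x\|)^2$ and $\iota=\nu^2/4$. We obtain $\mathbb E\,G(\hat z)-\min G\le\nu^2/2$ in the stated number of rounds. Strong convexity gives the claim. ∎

Let $\bar\Psi(x)$ be the average of the $\sqrt2$-Lipschitz function $\Psi$ over the ball of radius $\delta/2$ around $x$. By [21], $\bar\Psi$ is continuously differentiable, and for $u$ uniform on the unit sphere,
$$\nabla\bar\Psi(x)=\tfrac d\delta\,\mathbb E\big[\big(\Psi(x+\tfrac\delta2u)-\Psi(x-\tfrac\delta2u)\big)u\big]\in\partial_{\delta/2}\Psi(x).\tag{3}$$

**Lemma A.2 (Surrogate bounds).** *We have $\|\mathbb ED(x)-\nabla\bar\Psi(x)\|\le3\cdot2^{-m}$ and $\mathbb E\|D(x)\|^2\le200m$.*

*Proof.* Define $D^\infty$ like $D^l$, but with exact minimizers. By (3), $\mathbb ED^\infty=\nabla\bar\Psi(x)$. For fixed $\zeta_i$, the coefficient of $u_i/\delta$ in $D^\infty$ is an odd, $\sqrt2\delta$-Lipschitz function of $u_i$. Its second moment is at most $4\delta^2/d$, by the Poincaré inequality on the sphere (and trivially if $d=1$). Hence $\mathbb E\|D^\infty\|^2\le2+4=6$.

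Next, $D^l-D^\infty=\delta^{-1}\sum_ie_iu_i$, where the pairs $(e_i,u_i)$ are i.i.d. and $\mathbb Ee_i^2\le4\nu_l^2$. Since $\mathbb E\langle u_i,v\rangle^2=1/d$ for every unit vector $v$, Cauchy–Schwarz gives $\|\mathbb Ee_iu_i\|\le2\nu_l/\sqrt d$. Adding the squared mean and the variance,
$$\mathbb E\|D^l-D^\infty\|^2\le8d\nu_l^2/\delta^2=8\cdot4^{-l}.$$
The first claim follows because $\mathbb ED(x)=\mathbb ED^m$. Moreover, $\mathbb E\|D^0\|^2\le28$ and $\mathbb E\|D^l-D^{l-1}\|^2\le72\cdot4^{-l}$. Thus $\mathbb E\|D(x)\|^2\le56+144m$. ∎

### A.2 A single-level chain

Carmon et al. [6] construct a function $\Gamma:\mathbb R^T\to\mathbb R$ with the following properties. The constants are from [2, Lemma 2].

- $\Gamma(0)-\inf\Gamma\le12T$, $\|\nabla\Gamma\|_\infty\le23$, and $\nabla\Gamma$ is $152$-Lipschitz.
- If $|c_l|\le1/2$ for all $l\ge k$, then $\Gamma(c)=\Gamma(c_1,\dots,c_k,0,\dots,0)$.
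- If $|c_T|<1$, then $\|\nabla\Gamma(c)\|>1$.

**Lemma A.3 (Chain).** *Let $0<\bar\varepsilon\le10^{-5}$ and $0<\rho\le1$. Put*
$$n=\lfloor(600\bar\varepsilon)^{-2}\rfloor,\quad T=\min\{n,\lfloor(72000\bar\varepsilon\rho)^{-1}\rfloor\},\quad N=T(n+1),\quad\gamma=\frac{\rho}{2n^{3/2}}.$$
*There is a function $\Phi:\mathbb R^N\to\mathbb R$ such that:*

*(C1) $\Phi$ is $1$-Lipschitz and $\Phi(0)-\inf\Phi\le1$.*

*(C2) If $|r_l|\le\gamma$ for all $l\ge j$, then $\Phi(r)=\Phi(r_1,\dots,r_j,0,\dots,0)$.*

*(C3) If $|r_N|\le\gamma$, there is a unit vector $v$ with $\langle\nabla\Phi(r'),v\rangle\ge2\bar\varepsilon$ for almost every $r'$ with $\|r'-r\|<\rho$.*

*Proof.* Let $\omega=1/(1000n)$ and $\gamma_0=\omega/(2\sqrt n)$. For a block $(b_1,\dots,b_n,c)\in\mathbb R^{n+1}$, define
$$W_{n+1}=c,\qquad W_i=\operatorname{clip}\big(\sqrt n\,b_i;\,W_{i+1}-\omega,\,W_{i+1}+\omega\big),\qquad\Delta=W_1-c.$$
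Then $|\Delta|\le10^{-3}$, and $W_1$ is $\sqrt n$-Lipschitz. The function $\Delta$ is constant in the direction $(n^{-1/2},\dots,n^{-1/2},1)$. If $|b_i|,\dots,|b_n|,|c|\le\gamma_0$, downward induction gives $W_i=\sqrt n\,b_i$, so $W_1$ is determined by $b_1,\dots,b_i$.

Split $\mathbb R^N$ into $T$ consecutive blocks. Let $c_k$ be the last coordinate of block $k$, and $\Delta_k$ its value of $\Delta$. Set
$$\beta_k=\operatorname{clip}\big(2-8\max_{l\ge k}|c_l|;0,1\big),\qquad\Phi_0=\Gamma\big((c_k+\beta_k\Delta_k)_{k\le T}\big).$$

*Chain property.* Suppose that all coordinates from position $j$ on are at most $\gamma_0$ in absolute value, and that position $j$ lies in block $k$. The arguments of $\Gamma$ from the $k$-th on are then at most $1/2$ in absolute value, so only the first $k$ arguments matter. The $k$-th equals the value $W_1$ of block $k$. Neither it nor $\beta_1,\dots,\beta_{k-1}$ changes when the coordinates after position $j$ are set to zero. Thus $\Phi_0$ satisfies (C2) with threshold $\gamma_0$.

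*Lipschitz constant.* Given a point, let $k$ be the first index with $\max_{l\ge k}|c_l|<1/3$. Near this point $\beta_l=0$ for $l<k$, and the chain property of $\Gamma$ gives
$$\Phi_0=\Gamma(c+\beta_k\Delta_k\mathbf e_k),\tag{4}$$
where $\mathbf e_k$ is the $k$-th basis vector. If no such $k$ exists, then $\Phi_0=\Gamma(c)$ nearby. The product $\beta_k\Delta_k$ is $3\sqrt n$-Lipschitz. Hence the Lipschitz constant of $\Phi_0$ is at most $23\sqrt T+69\sqrt n\le100\sqrt n$.

*Slope.* Suppose $|c_T|\le\gamma_0$, and let $\theta=\nabla\Gamma(c)/\|\nabla\Gamma(c)\|$. Consider the direction whose $k$-th block is $\theta_k(n^{-1/2},\dots,n^{-1/2},1)$. It has norm $\sqrt2$ and leaves every $\Delta_k$ constant. By (4), almost everywhere within distance $10^{-3}$, the derivative of $\Phi_0$ along it is at least
$$1-152\cdot2\cdot10^{-3}-23\cdot8\cdot10^{-3}>1/2.$$

The function $\Phi(r)=6000\,\bar\varepsilon\rho\,\Phi_0\big(r/(1000\rho)\big)$ therefore satisfies (C1)–(C3). ∎

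### A.3 The hard inner objective

Keep the notation of Lemma A.3. Fix an integer $K\ge1$ and a number $\nu>0$ with
$$400N\nu\le\min\{\gamma^2/\rho,\ \bar\varepsilon\rho\}.\tag{5}$$
In particular, $\nu\le\gamma\le\rho$ and $400N\nu\le\rho$. Define
$$\eta=\frac\nu{512\rho},\quad\lambda=\frac\nu{6\rho},\quad\Lambda=\nu\sqrt K,\quad\tau=\frac1{2000K^2},\quad s_0=\frac12+\tau,\quad s_1=\frac{s_0}{1-\lambda s_0}.$$
Then $1/2\le s_0\le s_1\le0.51$.

Write $z=(y,t,w)\in\mathbb R^d\times\mathbb R\times\mathbb R^{p-d-1}$. Let $u_1,\dots,u_N$ be orthonormal in $\mathbb R^d$. Let $(a_{j,i})_{j\le N,\,i\le K}$ be orthonormal in $\mathbb R^{p-d-1}$, ordered lexicographically. Put
$$r_j(y)=\langle u_j,y\rangle,\qquad P_j=I-\sum_{l<j}u_lu_l^\top\quad(1\le j\le N+1).$$
The projection $P_j$ acts on $z$ by $P_jz=(P_jy,t,w)$.

Let $\phi(r)=\int_0^r\operatorname{clip}(\nu-s/4;0,\nu)\,ds$. This function is $\nu$-Lipschitz, equals $\nu r$ for $r\le0$, and satisfies $\phi(r)\le\min\{\nu r,2\nu^2\}$. Moreover, $\phi(r)+r^2/8$ is convex. For $j\le N$, define
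$$\begin{aligned}
B_j(z)&=3\nu\rho-\tfrac\lambda2\|P_jz\|^2-2j\nu^2,\\
L_{j,i}(z)&=\nu t_++\Lambda\langle a_{j,i},w\rangle-\frac{i\nu^2}{4K}\qquad(1\le i\le K),\\
L_{j,K+1}(z)&=\nu t+\phi(r_j(y))-\nu^2\Big(\frac{s_1}2+\frac{K+1}{8K}\Big).
\end{aligned}$$
The constant subtracted in the last line is at least $3\nu^2/8$. We call the functions $B_j+L_{j,i}$ the *pieces of stage $j$*. Which stage is largest is governed by the identity
$$B_l(z)-B_j(z)=\sum_{j\le k<l}\Big(\tfrac\lambda2r_k(y)^2-2\nu^2\Big)\qquad(l>j).\tag{6}$$
Finally, set
$$E=\max\Big\{0,\max_{j,i}(B_j+L_{j,i})\Big\},\qquad E_\tau(z)=\min_{z'}\Big\{E(z')+\frac{\|z'-z\|^2}{2\tau}\Big\},$$
$$R(z)=\tfrac12\|z\|^2+E_\tau(z),\qquad G(z,x)=\tfrac12\|z-(x,0,0)\|^2+R(z).$$

**Lemma A.4 (Regularity).** *The function $E$ is $7\Lambda$-Lipschitz, and remains so if some pieces are deleted. The function $R$ is convex, and*
$$\|\nabla_zG(z,x)-\nabla_zG(z',x)\|\le2\|z-z'\|+2000\,\nu^{1-\alpha}K^{\frac{1+3\alpha}2}\|z-z'\|^\alpha.$$

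*Proof.* Each $L_{j,i}$ is $2\Lambda$-Lipschitz and at most $2\Lambda X$, where $X=\|P_jz\|$. Where $B_j+L_{j,i}$ is positive, we therefore have $(\lambda X)^2\le\nu^2+4\Lambda\lambda X$, and so $\|\nabla B_j\|=\lambda X\le5\Lambda$. Hence the positive part of each piece is $7\Lambda$-Lipschitz, which proves the first claim.

Since $\lambda\le1/4$, adding $\frac14\|z\|^2$ makes each piece convex, and thus makes $E$ convex. The quadratic form $\frac12\|z\|^2+\frac1{2\tau}\|z'-z\|^2-\frac14\|z'\|^2$ is nonnegative. So $R$ is a partial minimum of a jointly convex function, and is convex.

The function $E_\tau-\frac1{2\tau}\|\cdot\|^2$ is concave. Together with the convexity of $R$, this shows that $\nabla E_\tau$ is $1/\tau$-Lipschitz. Also $\|\nabla E_\tau\|\le7\Lambda$. The last claim follows from $\min\{h/\tau,14\Lambda\}\le(h/\tau)^\alpha(14\Lambda)^{1-\alpha}$ for $h\ge0$. ∎

**Lemma A.5 (The minimizer stores one coordinate of $x$).** *Suppose that $\|P_jx\|\le4\rho$, that $|r_l(x)|<\nu/4$ for all $l\ge j$, and that $j=1$ or $|r_{j-1}(x)|>\gamma$. Then the $t$-coordinate $t^*$ of $z^*(x)$ satisfies*
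$$r_j(x)=-\frac{12s_0^2}{s_1}\,t^*-s_0\nu.$$
*Moreover, $\|z^*(0)\|\le\nu$.*

*Proof.* Let $b=(x/2,0,0)$. Up to a function of $x$, $G$ equals $\|z-b\|^2+E_\tau(z)$. Minimizing first over $z$ and then over $z'$ gives $z^*(x)=(2\tau b+\bar z)/(2s_0)$, where $\bar z$ minimizes the strongly convex function $\frac1{2s_0}\|z-b\|^2+E(z)$. We exhibit $\bar z$. Set
$$\pi=\frac16\Big(1+\frac{r_j(x)}{s_0\nu}\Big),\qquad\pi_i=\frac{1-\pi}K+\frac{K+1-2i}{8s_1K^2}\quad(1\le i\le K).$$
These numbers sum to one, with $\frac1{12}<\pi<\frac14$ and $\frac1{2K}\le\pi_i\le\frac5{4K}$. Define
$$\sigma=\Big(\nu\pi u_j,\ \nu\pi,\ \Lambda\sum_i\pi_ia_{j,i}\Big),\qquad\bar z=(\bar y,\bar t,\bar w)=(I-P_j)b+s_1\Big(\frac{P_jb}{s_0}-\sigma\Big).$$

*The point $\bar z$ is optimal for stage $j$.* We have $\bar t=-s_1\nu\pi<0$ and $r_j(\bar y)=s_1\nu(2\pi-\frac12)\in(-\nu/4,0)$. Substitution gives, for every $i\le K+1$,
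$$L_{j,i}(\bar z)=-s_1\nu^2(1-\pi)-\nu^2\,\frac{K+1}{8K}\ \ge\ -\nu^2.$$
The gradients $\nabla L_{j,i}(\bar z)$, weighted by $\pi_1,\dots,\pi_K,\pi$, average to $\sigma$. Also $(\bar z-b)/s_0-\lambda P_j\bar z+\sigma=0$. Hence $\bar z$ minimizes the convex function $\frac1{2s_0}\|z-b\|^2+B_j+\max_iL_{j,i}$.

*All other terms of $E$ are strictly smaller at $\bar z$.* We compare them with $B_j(\bar z)-\nu^2$.

- Since $s_1\|\sigma\|\le\nu$, we have $\|P_j\bar z\|\le3\rho$. Thus $B_j(\bar z)-\nu^2\ge\frac94\nu\rho-3N\nu^2>0$.
- Let $l>j$. Since $|r_k(\bar y)|\le\nu/4$ for all $k\ge j$, we get $L_{l,i}(\bar z)\le0$ for all $i$. By (6), $B_l(\bar z)<B_j(\bar z)-\nu^2$.
- Let $l<j$. Then $L_{l,i}(\bar z)\le2\nu^2$ and $|r_{j-1}(\bar y)|>\gamma/2$. By (6) and (5), $B_j(\bar z)-B_l(\bar z)\ge\lambda\gamma^2/8-2N\nu^2\ge6N\nu^2$.

Therefore $E=B_j+\max_iL_{j,i}$ near $\bar z$. So $\bar z$ is a local, hence global, minimizer. The formula follows from $t^*=\bar t/(2s_0)$, and the last claim from the case $x=0$, $j=1$. ∎

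Call $y\in\mathbb R^d$ *$j$-blind* if $|r_l(y)|\le\eta\|P_jy\|$ for all $l\ge j$. For $i\le K$, call $z=(y,t,w)$ *$(j,i)$-blind* if $y$ is $j$-blind and
$$|\langle a,w\rangle|\le\frac{\eta\|w\|}{3K^{3/2}}\qquad\text{for }a=a_{j,i}\text{ and every later vector of that family}.$$
Let $E^{j,i}$ be obtained from $E$ by deleting all pieces after $B_j+L_{j,i}$, and let $G^{j,i}$ be the resulting inner objective. It depends only on $u_1,\dots,u_{j-1}$ and on the vectors up to $a_{j,i}$.

**Lemma A.6 (Blind queries to $G$).** *If $z$ is $(j,i)$-blind, then $G=G^{j,i}$ near $(z,x)$ for every $x$.*

*Proof.* By Lemma A.4, the minima defining $E_\tau$ and $E_\tau^{j,i}$ are attained within distance $14\Lambda\tau$ of the argument. It therefore suffices to prove $E(z')=E^{j,i}(z')$ whenever $\|z'-z\|\le15\Lambda\tau$.

Write $z'=(y',t',w')$, $X=\|P_jz'\|$ and $\theta=\max\{1,X/(24\rho)\}$. We have $\eta X\le3\theta\nu/64$ and $30\Lambda\tau\le\nu/(64K^{3/2})$. Blindness then gives, for $l\ge j$ and for $a$ from $a_{j,i}$ on,
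$$|r_l(y')|\le\eta X+30\Lambda\tau\le\frac{\theta\nu}{16},\qquad\Lambda|\langle a,w'\rangle|\le\frac{\theta\nu^2}{32K}.$$

*Case $\theta=1$.* Consecutive offsets differ by $\nu^2/(4K)$, so $L_{j,i'}(z')<L_{j,i}(z')$ for $i<i'\le K$. Also,
$$L_{j,K+1}(z')\le\nu t'_+-\tfrac{10}{32}\nu^2<\nu t'_+-\tfrac9{32}\nu^2\le L_{j,i}(z').$$
For $l>j$, every $L_{l,i'}(z')$ is at most $\nu t'_+$, and $B_l(z')\le B_j(z')-\nu^2$ by (6). Thus every deleted piece lies below $B_j+L_{j,i}$ at $z'$.

*Case $\theta>1$.* Now $X=24\rho\theta$. For a deleted piece of stage $l\ge j$, we have $L_{l,i'}(z')\le\nu X+\theta\nu^2/16\le1.1\,\nu X$ and
$$\|P_lz'\|^2\ge X^2-N\theta^2\nu^2/256\ge\tfrac34X^2.$$
Hence $B_l(z')\le\frac18\nu X-\frac32\nu X$, and the piece is negative at $z'$. ∎

### A.4 The hard outer objective

In this section $r_l=r_l(x)$. Define
$$q_j(x)=\Big(1+\frac{j-1}{100N}\Big)\big(\rho+\|P_jx\|\big),\qquad q=\min_{1\le j\le N+1}q_j.$$
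The function $q$ is $1.01$-Lipschitz, and
$$\rho+\|P_{N+1}x\|\le q(x)\le1.01\big(\rho+\|P_{N+1}x\|\big).\tag{7}$$
We modify the vector $r$ in two ways. The first replaces a small tail of $r$ by the number read from $z$, and the second erases small coordinates:
$$M_l=\max_{k\ge l}|r_k|,\qquad\chi_l=\operatorname{clip}(2-8M_l/\nu;0,1),\qquad\hat t=\operatorname{clip}\Big(-\frac{12s_0^2}{s_1}t-s_0\nu;-\frac\nu4,\frac\nu4\Big),$$
$$\tilde r_l=r_l+\chi_l(\hat t-r_l),\qquad\check r_l=\operatorname{sign}(r_l)\,(|r_l|-\eta q)_+.$$
Set
$$F_1=\Phi(\tilde r)+\bar\varepsilon q,\qquad F_2=\Phi(\check r)+\bar\varepsilon(2q-4\rho),\qquad F=\tfrac1{15}\max\{F_1,F_2\}.$$
By (C1) and (5), $|\Phi(\tilde r)-\Phi(\check r)|\le\sqrt N(\nu/2+\eta q)\le\bar\varepsilon q/400$. Consequently,
$$F_1>F_2\ \text{ if }q\le3.9\rho,\qquad F_1<F_2\ \text{ if }q\ge4.1\rho.\tag{8}$$
The same comparison holds with $\Phi(r)$ in place of $\Phi(\tilde r)$.

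**Lemma A.7 (Value function).** *The function $F$ is $1$-Lipschitz, and*
$$15\,\Psi(x)=\max\{\Phi(r)+\bar\varepsilon q,\ F_2\}.\tag{9}$$
*In particular, $\Psi(0)-\inf\Psi\le1$.*

*Proof.* We have $\tilde r_l-r_l=\chi_l\cdot\big(\hat t-\operatorname{clip}(r_l;-\frac\nu4,\frac\nu4)\big)$. The first factor is $8/\nu$-Lipschitz with values in $[0,1]$. The second is $8$-Lipschitz and bounded by $\nu/2$. So the product is $12$-Lipschitz.

Given a point, let $j$ be the first index with $M_j<\nu/2$. Near this point, (C2) gives $\Phi(\tilde r)=\Phi(r_1,\dots,r_{j-1},\tilde r_j,0,\dots,0)$. If there is no such index, then $\tilde r=r$ nearby. Hence $\Phi(\tilde r)$ is $13$-Lipschitz and $F_1$ is $15$-Lipschitz. The function $F_2$ is $4$-Lipschitz, since $\eta\sqrt N\le\bar\varepsilon$.

By (8), to prove (9) it suffices to show that $\Phi(\tilde r)=\Phi(r)$ when $z=z^*(x)$ and $q\le4.1\rho$. Let $j$ now be the first index with $M_j<\nu/4$; if there is none, $\tilde r=r$. Then $\tilde r_l=r_l$ for $l<j$, and $|r_l|,|\tilde r_l|\le\gamma$ for $l\ge j$. There are two cases.

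- If $j\ge2$ and $|r_{j-1}|\le\gamma$, apply (C2) at index $j-1$.
- Otherwise Lemma A.5 applies, because $\|P_jx\|\le3.1\rho+\sqrt N\nu/4\le4\rho$ by (7). It gives $\hat t=r_j$, so $\tilde r_j=r_j$. Apply (C2) at index $j$.

Finally, $15\Psi(0)=\Phi(0)+\bar\varepsilon\rho$ and $15\Psi\ge\inf\Phi$. ∎

**Lemma A.8 (Blind points are not stationary).** *If $x$ is $N$-blind, then $\mathcal G_{\rho/2}(x)\ge\bar\varepsilon/60$.*

*Proof.* Let $\mathcal B$ be the open ball of radius $\rho$ around $x$. It suffices to find a unit vector $v$ with $\langle\nabla\Psi,v\rangle\ge\bar\varepsilon/60$ almost everywhere in $\mathcal B$, since this inequality passes to Clarke subgradients and their convex combinations. Let $A=\|P_{N+1}x\|$.

*Case $A\le1.8\rho$.* Blindness gives $|r_N|\le2\eta A\le\gamma$. By (7), $q\le3.9\rho$ on $\mathcal B$, so $15\Psi=\Phi(r)+\bar\varepsilon q$ there. Take the direction given by (C3), written in the basis $(u_l)$. The derivative of $15\Psi$ along it is at least $2\bar\varepsilon-1.01\bar\varepsilon$.

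*Case $A>1.8\rho$.* Take $v=P_{N+1}x/A$, along which $r$ is constant. Let $x'\in\mathcal B$, and let $j$ attain the minimum in $q(x')$. Then $\langle P_jx',v\rangle\ge A-\rho$. By (7), $\|P_jx'\|\le q(x')-\rho\le1.01A+1.02\rho$. The ratio of these two bounds is at least $1/4$, so $q$ increases along $v$ at rate at least $1/4$.

Along $v$, the term $\Phi(\check r)$ changes by at most $\eta\sqrt N\le\bar\varepsilon$ times the change in $q$. Both terms of the maximum in (9) thus increase at rate at least $\bar\varepsilon/4$. ∎

Let $F^j$ be defined like $F$, with $u_j,\dots,u_N$ replaced by $0$. The comparison (8) holds for $F^j$ as well.

**Lemma A.9 (Blind queries to $F$).** *If $x$ is $j$-blind, then $F=F^j$ near $(z,x)$ for every $z$.*

*Proof.* For $l>j$, blindness gives $\|P_lx\|\ge(1-N\eta^2)\|P_jx\|$. By (5),
$$q_l(x)\ge\Big(1+\frac1{101N}\Big)(1-N\eta^2)\,q_j(x)>q_j(x).$$
So $q=\min_{l\le j}q_l$ near $x$, in both constructions. In particular, $q(x)\ge\rho+\|P_jx\|$. For $l\ge j$ this gives $|r_l|<\eta q$, and hence $\check r_l=0$ near $x$. The two versions of $F_2$ therefore agree near $x$.

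If $q(x)>4.1\rho$, the claim follows from (8). Otherwise $M_j\le3.1\eta\rho<\nu/8$. Then, near $x$ and in both constructions, $\tilde r_l=\hat t$ for $l\ge j$, while $\chi_l$ for $l<j$ is unaffected by $r_j,\dots,r_N$. So the two versions of $F_1$ agree too. ∎

## B Proofs of Main Results

### Proof of Theorem 3.4

Fix an index $k$ of the outer loop. Denote its $n$ steps, evaluation points and surrogates by $v_i$, $w_i$ and $D_i$, and its final point by $x_{k+1}$. By Lemma A.2, each $D_i$ has conditional bias at most $b:=\varepsilon/36$ and conditional second moment at most $S^2$.

The standard regret bound for projected online gradient descent gives
$$\mathbb E\sum_i\langle D_i,v_i\rangle\le-r\,\mathbb E\Big\|\sum_iD_i\Big\|+rS\sqrt n.$$
By orthogonality of martingale increments,
$$\mathbb E\Big\|\sum_iD_i\Big\|\ge\mathbb E\Big\|\sum_i\nabla\bar\Psi(w_i)\Big\|-S\sqrt n-nb.$$
Every $w_i$ lies within $\delta/2$ of $x_k$. By (3), the average of the vectors $\nabla\bar\Psi(w_i)$ therefore belongs to $\partial_\delta\Psi(x_k)$. Since $\theta$ is uniform, the expected change of $\bar\Psi$ in step $i$ is $\mathbb E\langle\nabla\bar\Psi(w_i),v_i\rangle$, which is at most $\mathbb E\langle D_i,v_i\rangle+rb$. Combining these facts with $nr=\delta/2$,
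$$\mathbb E\big[\bar\Psi(x_{k+1})-\bar\Psi(x_k)\big]\le-\frac\delta2\Big(\mathbb E\,\mathcal G_\delta(x_k)-\frac{2S}{\sqrt n}-2b\Big).$$
Sum over $k$ and use $\bar\Psi(0)-\inf\bar\Psi\le2$. This yields
$$\mathbb E\,\mathcal G_\delta(\hat x)\le\frac4{\delta T}+\frac{2S}{\sqrt n}+2b\le\frac\varepsilon6.$$
By Markov's inequality, $\hat x$ is $(\delta,\varepsilon)$-stationary with probability at least $5/6$.

The algorithm computes $nT=\mathcal O(\mathcal L\delta^{-1}\varepsilon^{-3})$ surrogates. Each uses at most $6d$ parallel inner solves, at points of norm $\mathcal O(1/\varepsilon)$, followed by one round of evaluations of $f$. We have $\mathcal K(\nu_l)\le4^l\mathcal K(\nu_0)$, $\nu_l^{-2}=4^ld/\delta^2$ and $\mathbb E\,4^J\le m+1$. By Lemma A.1, one surrogate thus costs in expectation
$$\mathcal O\big(\mathcal L^2\mathcal K(\nu_0)\big)\ \text{rounds and}\quad\mathcal O\big(pd\,\mathcal L^2(\mathcal K(\nu_0)+d/\delta^2)\big)\ \text{evaluations}.$$
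With probability at least $5/6$, both totals are at most $12$ times their expectations. The width bounds also follow from Lemma A.1, using $\nu^2\mathcal K(\nu)=H^2\ge1$ when $\alpha=0$. ∎

### Proof of Theorem 3.5

*Parameters.* Apply Lemma A.3 with $\rho=2\delta$ and $\bar\varepsilon=120\varepsilon$. Since $\varepsilon\le\delta\le c$, we have $N\asymp\delta^{-1}\varepsilon^{-3}$ and $\gamma/\rho\asymp\varepsilon^3$. Put
$$\ell=\log(80p^2Q),\qquad\eta=2\sqrt{\ell/d},\qquad\nu=512\eta\rho,$$
$$K=\Big\lfloor\min\Big\{\big(H\nu^{\alpha-1}/2000\big)^{\frac2{1+3\alpha}},\ \big(p/(7d)\big)^{1/3}\Big\}\Big\rfloor.$$
For $C$ large enough, the hypothesis on $d$ implies (5) and $d\ge2N$. Then $K\ge1$. Also, for $c$ small enough, the number of rounds in the theorem is at most $NK$. Since $p\ge7K^3d$,
$$d-N\ge d/2,\qquad p-d-1-NK\ge\tfrac92K^3d.\tag{10}$$

*Admissibility.* For every choice of the two orthonormal families, the noiseless problem $(F,G)$ satisfies Assumptions 3.1–3.3. This follows from Lemmas A.4, A.5 and A.7, the choice of $K$, and the nonexpansiveness of the proximal map of $R$.

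*Simulation.* Draw the two families independently and uniformly. Fix the random seed of the algorithm, and assume without loss of generality that it runs for exactly $NK$ rounds. Label the rounds by the pairs $(j,i)$, with $j\le N$ and $i\le K$, in lexicographic order. Consider the simulated run in which round $(j,i)$ is answered using $F^j$ and $G^{j,i}$.

In this run, the queries of round $(j,i)$ are functions of $u_1,\dots,u_{j-1}$ and of the vectors before $a_{j,i}$. Condition on these vectors. Each $u_l$ with $l\ge j$ is then uniform on the unit sphere of the range of $P_j$. Each remaining vector $a$ is uniform on the unit sphere orthogonal to the vectors before $a_{j,i}$.

For $u$ uniform on the unit sphere of $\mathbb R^k$, the spherical cap bound [4, Lemma 2.2] gives
$$\mathbb P\big(|\langle u,v\rangle|>s\|v\|\big)\le2e^{-ks^2/2}.$$
Consider a query $(z,x)$ of round $(j,i)$. By (10), each inequality required for $z$ to be $(j,i)$-blind and for $x$ to be $j$-blind fails with probability at most $2e^{-\ell}$. The simulated output does not depend on $u_N$, so it too fails to be $N$-blind with probability at most $2e^{-\ell}$.

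In total there are at most $NKQ(2N+NK)+1\le4p^2Q$ such events. With probability at least $9/10$, none of them occurs.

*Conclusion.* On that event, Lemmas A.6 and A.9 show that every simulated answer is the true answer for $(F,G)$. By induction on the rounds, the true run equals the simulated run. Its output $\hat x$ is $N$-blind, and Lemma A.8 gives $\mathcal G_\delta(\hat x)\ge2\varepsilon$. Averaging over the seed and applying Fubini's theorem, we find fixed families on which the randomized algorithm fails with probability at least $9/10$. ∎

### Proof of Corollary 3.6

The local oracle supplies exact values, so it can run Algorithm 1. The hard problems are noiseless, so Theorem 3.5 also applies to the zeroth-order oracle.

For (I), stop Algorithm 1 at the round budget of Theorem 3.4, enlarging $C$ if necessary so that $Q$ covers its width. For the lower bound, use Theorem 3.5 together with
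$$\mathcal K\Big(\delta\sqrt{\log(pQ)/d}\Big)\ge\frac{\mathcal K(\delta/\sqrt d)}{\log(pQ)}.$$

For (II), the hypotheses of Theorem 3.5 hold for all large $d$, with $\log(pQ)=\mathcal O(\log d)$ and $(p/d)^{1/3}\ge d$. The statement about first-order methods is the case $Q=1$. ∎
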